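# 1. HEADINGS

Claude

*Autonomous unpublished manuscript*

## 1.1. TITLE

Bound improving sequences: tight iteration counts up to the surrogate bound

## 1.2. ABSTRACT

This note determines how many iterations Bárcia's bound improving sequence algorithm can need. We consider 0-1 LP's with $n$ variables, arbitrary real costs and $m$ constraints with integer data, whose coefficients are at most $\Delta$ in absolute value, where $2\le\Delta\le 2^{o(n)}$.

With one constraint, the worst-case number of iterations is

$$\Big(\frac12+o(1)\Big)\,\frac{n\,\ln(n/\ln\Delta)}{\ln\big(\Delta/(\Delta-1)\big)} .$$

For any fixed $m$, the worst-case number needed to reach the surrogate dual bound is $\Theta\big((n\Delta)^m\ln(n/\ln\Delta)\big)$. Beyond that bound, $\Omega(2^n)$ iterations can be needed already for $m=\Delta=2$.

The main tool is an asymptotically exact form of Goemans' lemma on geometric sequences of subset sums, valid also for ratios very close to 1.

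## 1.3. KEYWORDS

Lagrangean Relaxation, Surrogate Duality, Knapsack Problem, Worst-Case Analysis, Subset Sums

# 2. TEXT

## 2.1. INTRODUCTION

Let $X=\{0,1\}^n$ and take a feasible problem

$$v=\min\{cx:\ Ax\ge b,\ x\in X\},\tag{1}$$

where $c$ is real, $b$ is integer, and $A$ is an integer $m\times n$ matrix with $|a_{ij}|\le\Delta$. Throughout, $\Delta\ge2$ is an integer.

The bound improving sequence algorithm (BISA) of Bárcia [1] iterates $l(k+1)=F[l(k)]$, where for $l\le v$

$$F[l]=\max_{d\ge0}\ \min_{x\in X,\ cx\ge l}\,[cx+d(b-Ax)]=\min\big\{cx:\ Ax\ge b,\ x\in \mathrm{Co}[x\in X,\ cx\ge l]\big\}.\tag{2}$$

Here Co denotes the convex hull, and the second equality is LP duality. The map $F$ is nondecreasing and $l\le F[l]\le v$. We evaluate $F$ exactly and start from $l(0)=-\infty$, so that $l(1)$ is the LP bound.

It is proved in [1] that $v$ is reached in finitely many steps under a hypothesis which, for problem (1), reads:

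**(H)** For no $p<v$ does $\mathrm{Co}[x\in X,\ cx=p]$ contain a solution of $Ax\ge b$.

Under (H) every iteration but the last passes a value of $cx$, so $2^n$ iterations suffice. The method was later revised by Bárcia and Holm [2] and combined with surrogate duality by Bárcia and Paixão [3]. Li, Wang and Sun [4] use objective level cuts for nonlinear problems. We know of no earlier bound on the length of the sequence other than a count of objective values.

The speed of BISA turns out to change at the surrogate dual bound (see Greenberg and Pierskalla [5]),

$$\sigma=\max_{\lambda\ge0}\ \min\{cx:\ \lambda Ax\ge\lambda b,\ x\in X\}\le v .$$

By the separation theorem, for every real $p$,

$$\sigma\ge p\iff \mathrm{Co}[x\in X,\ cx<p]\text{ contains no solution of }Ax\ge b.\tag{3}$$

Thus $\sigma=v$ implies (H). For $m=1$ we always have $\sigma=v$.

Call $I_m(n,\Delta)$ the maximum, over all problems (1), of the first $k$ with $l(k)\ge\sigma$. For $n/\ln\Delta\to\infty$ we find $I_1$ asymptotically (Theorem 2), and $I_m$ up to a factor depending only on $m$ (Theorem 3). Neither bound involves the size of the costs. Theorem 4 shows that the bounds cannot be extended from $\sigma$ to $v$.

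Theorems 2 and 3 rest on a question about subset sums, which is settled in Theorem 1. A lemma of Goemans, published by Radzik [6], says that a sequence of positive signed subset sums of $n$ reals, each at most half the preceding one, has length $O(n\log n)$. Goldmann showed that this order is attained (see [6], [7]). We need the ratio $1-1/D$, for which the lemma gives $O(Dn\log n)$. The true order is $Dn\log(n/\log D)$ when $\log D=o(n)$, and we also find the constant. For $D=2$ no novelty is claimed.

Two ideas are borrowed. Bounding a family of distinct sums by their variance is due to Erdős and Moser [8]. Alternating sums over a Boolean lattice go back to Lindström [9], and closely related constructions are those of Håstad [10] and Alon and Vũ [11]. What we add, in both directions, is a way of treating whole groups of sums as the digits of a positional number system.

## 2.2. GAP SEQUENCES

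For real $D\ge2$ put $\kappa=\kappa(D)=\ln\big(D/(D-1)\big)$. Then

$$1/D\le\kappa\le 2/D,\qquad e^\kappa\le2 .$$

Positive numbers $\delta_1,\dots,\delta_q$ form a *$D$-sequence* if $\delta_{k+1}\le(1-1/D)\delta_k$ for all $k<q$. Let $G(n,D)$ be the greatest length of a $D$-sequence of the form

$$\delta_k=v-cx^k,\qquad v\in\mathbb R,\quad c\in\mathbb R^n,\quad x^k\in\{0,1\}^n .$$

In this section $t=n/\ln D$, and $o(1)$ refers to $t\to\infty$, uniformly in $D$. Note that $n\ge t\ln2$.

**THEOREM 1:** As $t\to\infty$,

$$G(n,D)=\Big(\frac12+o(1)\Big)\frac{n\ln t}{\kappa}.$$

Three lemmas are needed. The first two give the upper bound.

**LEMMA 1:** Let $J,M\ge1$ be integers and let $Y_1,\dots,Y_J$ be subsets of $\{0,\dots,M\}^{n+1}$ with $K$ elements each. If the $K^J$ sums $y_1+\dots+y_J$ with $y_j\in Y_j$ are distinct, then

$$J\ln K\le\frac{n+1}{2}\ln(6JM^2).$$

**PROOF:** Choose the $y_j$ independently and uniformly. Their sum has entropy $J\ln K$. Each coordinate of the sum is an integer random variable of variance at most $JM^2/4$.

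Add to such a coordinate an independent variable uniform on $[0,1]$. The differential entropy of the result equals the entropy of the coordinate, and its variance is at most $JM^2/4+1/12\le JM^2/3$. The Gaussian maximizes differential entropy for a given variance. Hence each coordinate has entropy at most $\frac12\ln(2\pi eJM^2/3)\le\frac12\ln(6JM^2)$. Subadditivity of entropy gives the claim. //

**LEMMA 2:** $\kappa\,G(n,D)\le(\frac12+o(1))\,n\ln t$.

**PROOF:** List the terms of a longest sequence in increasing order as $s_1,\dots,s_q$, so that $s_{i+1}\ge e^\kappa s_i$. Write $s_i=\psi(z^i)$, where $\psi$ is the linear form with coefficients $(v,-c)$ and $z^i\in\{0,1\}^{n+1}$ has first coordinate 1.

We distinguish two cases.

- Case A: $D\ge\ln t$. Put $K=\lfloor D\rfloor$ and $M=1$.
- Case B: $D<\ln t$. Put $K=M=\lceil\ln t\rceil$.

In case B we have $t\ln2\le n\le t\ln\ln t$. Therefore, in both cases,

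$$K\to\infty,\qquad \ln K=o(n),\qquad w:=\frac{3M^2(n+1)}{\ln K}=t^{1+o(1)} .\tag{4}$$

Let $p=\lceil(4+\ln K)/\kappa\rceil$ and $J=\lfloor q/p\rfloor$. For $1\le j\le J$, with $i=(j-1)p+1$, define

$$Y_j=\{z^i,z^{i+1},\dots,z^{i+K-1}\}\ \text{ in case A},\qquad Y_j=\{z^i,2z^i,\dots,Kz^i\}\ \text{ in case B}.$$

In case A these vectors exist because $p\ge4/\kappa\ge K$.

Let $u_j$ be the largest value of $\psi$ on $Y_j$, and let $g_j$ be the least difference between two of its values there. We claim that $u_{j-1}\le g_j/3$ for $j\ge2$.

In case A, $g_j\ge(e^\kappa-1)s_i\ge s_i/D$. Using $\kappa K\le2$ and $K\ge D/2$,

$$u_{j-1}\le e^{-\kappa(p-K)}s_i\le\frac{s_i}{e^2K}\le\frac{s_i}{3D}.$$

In case B, $g_j=s_i$ and $u_{j-1}\le Ke^{-\kappa p}s_i\le s_i/e^4$. This proves the claim.

All the values are positive, so $g_j\le u_j$. The claim then gives $u_1+\dots+u_{j-1}\le g_j/2$. Two different selections from $Y_1,\dots,Y_J$ therefore have different sums, as one sees by applying $\psi$ and looking at the last index where they differ.

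If $J\ge1$, Lemma 1 shows that $U=6JM^2$ satisfies $U\le w\ln U$. Since $\ln U\le\sqrt U$, we get $U\le w^2$ and then $U\le2w\ln w$. By (4), $\ln U\le(1+o(1))\ln t$. Lemma 1 now yields

$$J\ln K\le\Big(\frac12+o(1)\Big)n\ln t,$$

which also holds if $J=0$. Finally $q\kappa\le(J+1)p\kappa\le(J+1)(5+\ln K)$, and (4) completes the proof. //

**LEMMA 3:** For large $t$ there are an even $n_0\le n$, an integer linear form $\varphi$ on $\mathbb R^{n_0}$, and points $z^1,\dots,z^q\in\{0,1\}^{n_0}$ with exactly $n_0/2$ ones each, such that $\varphi(z^1),\dots,\varphi(z^q)$ is a $D$-sequence and

$$q\kappa\ge\Big(\frac12-o(1)\Big)n\ln t .$$

The coefficients of $\varphi$ have $O(n\ln t)$ bits.

**PROOF:** Put

$$h=\lfloor\log_2(t/\ln t)\rfloor,\qquad N=2^h,\qquad r=\lfloor n/N\rfloor,\qquad n_0=rN,\qquad T=N^{r+2}.$$

The variables are $z(i,R)$, for $0\le i<r$ and $R\subseteq\{1,\dots,h\}$. For each $S\subseteq\{1,\dots,h\}$ with $|S|\ge3$, let $B_S=2^{|S|-2}$ and

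$$\varphi_S(z)=\sum_{i=0}^{r-1}B_S^{\,i}\sum_{R\subseteq S}(-1)^{|R|}z(i,R).$$

On 0-1 points $|\varphi_S|\le N^{r+1}$. List these sets as $S_1,S_2,\dots$ by nondecreasing size and define

$$\varphi=\sum_jT^j\varphi_{S_j}.$$

The coefficients of $\varphi$ have $O(Nr\ln N)=O(n\ln t)$ bits.

*The values available at one scale.* Fix $S=S_j$ and $B=B_S$. Take an integer $\mu$ with $0\le\mu<B^r$, and let $\mu_0,\dots,\mu_{r-1}$ be its digits in base $B$. The set $S$ has $2B$ subsets of even size and $2B$ of odd size. For each $i$, mark $B+\mu_i$ of the even subsets and $B-\mu_i$ of the odd ones. Set $z(i,R)=1$ exactly when $R\cap S$ is marked for $i$.

Half of the entries of $z$ equal 1, and $\varphi_S(z)=2\mu$.

A set $S'$ listed after $S$ has an element outside $S$. Inserting this element into $R$, or deleting it, changes the sign $(-1)^{|R|}$ but not $z(i,R)$. Hence $\varphi_{S'}(z)=0$. The sets listed before $S$ contribute at most $N\cdot T^{j-1}N^{r+1}=T^j$ in absolute value. Thus

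$$(2\mu-1)T^j\le\varphi(z)\le(2\mu+1)T^j.\tag{5}$$

*The sequence.* Let $\nu_0=\lceil hD\rceil$ and $\nu_{a+1}=\lceil e^\kappa\nu_a\rceil+2$. For each $S$, take the point just built for every $\mu=\nu_a<B_S^r$.

Since $e^\kappa\le2$, we have $2\nu_{a+1}-1\ge e^\kappa(2\nu_a+1)$. By (5), values belonging to the same set differ by a factor of at least $e^\kappa$. The values belonging to $S_j$ lie in $[T^j,2N^rT^j]$, and $T\ge4N^r$. So values belonging to different sets differ by a factor of at least 2. In decreasing order, all these values form a $D$-sequence.

*Its length.* From $\nu_a\ge hD$ and $1/D\le\kappa$ we obtain

$$\nu_{a+1}\le e^\kappa\nu_a+3\le\nu_a\,e^{\kappa(1+3/h)} .$$

Hence $S$ supplies at least

$$\frac{r(|S|-2)\ln2-\ln\nu_0}{\kappa(1+3/h)}$$

terms. This expression is negative for $|S|\le2$, so we may sum it over all $N$ subsets, whose mean size is $h/2$:

$$q\kappa(1+3/h)\ge rN(h/2-2)\ln2-N\ln\nu_0 .$$

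Now $N\le t/\ln t=o(n)$, so $rN=(1-o(1))n$. Also $h\ln2=(1-o(1))\ln t$, and

$$N\ln\nu_0\le\frac{t}{\ln t}\big(\ln D+\ln(2h)\big)=o(n).$$

The stated bound follows. //

**PROOF OF THEOREM 1:** Lemma 2 is the upper bound. For the lower bound use Lemma 3 with $v=0$ and $c=-\varphi$, filling the unused coordinates with zeros. //

## 2.3. 0-1 LP PROBLEMS

### 2.3.1. Problems With One Constraint

**THEOREM 2:** As $n/\ln\Delta\to\infty$, uniformly in the integer $\Delta\ge2$,

$$I_1(n,\Delta)=\Big(\frac12+o(1)\Big)\frac{n\ln(n/\ln\Delta)}{\kappa(\Delta)} .$$

The lower bound is attained by knapsack problems whose weights all equal $\Delta$ and whose costs are positive integers of $O(n\log n)$ bits.

We first show that each iteration closes at least the fraction $1/\Delta$ of the gap. A feasible point can have a surplus of order $n\Delta$, so a direct estimate would lose a factor $n$. An exchange argument avoids this loss.

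**LEMMA 4:** Let (1) have the single constraint $ax\ge b$. For $l\le v$ put $\delta=v-\min\{cx: x\in X,\ cx\ge l\}$. Then

$$v-F[l]\le(1-1/\Delta)\,\delta .$$

**PROOF:** We may assume $F[l]<v$. Write the last problem in (2) as an LP in the weights of a convex combination and one surplus variable. It has two equations, so some optimal solution has at most two positive variables.

One of the points used, say $x$, costs less than $v$ and is therefore infeasible. So exactly one other point $y$ is used, and the surplus variable is zero. Thus $ax=b-p$ and $ay=b+u$ with integers $p,u\ge1$, and

$$F[l]=cx+\frac{p}{p+u}\,(cy-cx).\tag{6}$$

Put $\varepsilon=v-cx$, so that $0<\varepsilon\le\delta$.

Let $E=\{j:\ a_j(y_j-x_j)>0\}$. Then $\sum_{j\in E}|a_j|\ge p+u$. For $U\subseteq E$, let $e_U$ agree with $y-x$ on $U$ and vanish elsewhere. Both $x+e_U$ and $y-e_U$ belong to $X$, and $ae_U=\sum_{j\in U}|a_j|$.

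Let $r=\lfloor u/(p+\Delta-1)\rfloor$. Choose disjoint sets $U_1,\dots,U_r\subseteq E$ with

$$p\le ae_{U_i}\le p+\Delta-1,$$

adding elements to each until its weight first reaches $p$. This is possible because the weight used never exceeds $u$, so weight at least $p$ always remains.

Each $x+e_{U_i}$ is feasible, whence $ce_{U_i}\ge\varepsilon$. The point $y-\sum_ie_{U_i}$ is also feasible, whence $cy\ge v+r\varepsilon$. Thus $cy-cx\ge(r+1)\varepsilon$.

By the choice of $r$,

$$p+u\le p-1+(r+1)(p+\Delta-1)\le(r+1)p\Delta .$$

The second inequality amounts to $p-1\le(r+1)(p-1)(\Delta-1)$, which holds as $\Delta\ge2$. Now (6) gives $F[l]\ge cx+\varepsilon/\Delta=v-(1-1/\Delta)\varepsilon$. //

The next lemma holds for any number of constraints.

**LEMMA 5:** Let $\delta_1,\dots,\delta_q$ be a $D$-sequence. Suppose that for each $k$ some solution of $Ax\ge b$ is a convex combination of points of $X$, with weight $1/D$ on a point of cost $v$ and the remaining weight on points of cost $v-\delta_k$. Then $l(q)<v$.

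**PROOF:** If $l(k-1)\le v-\delta_k$, the $k$-th combination is admissible in (2), so $l(k)\le v-(1-1/D)\delta_k$. This is less than $v$, and it is at most $v-\delta_{k+1}$ when $k<q$. The result follows by induction from $l(0)=-\infty$. //

**PROOF OF THEOREM 2:** Let $\delta_k=v-\min\{cx:\ x\in X,\ cx\ge l(k)\}$ for $k\ge0$. By Lemma 4,

$$\delta_{k+1}\le v-l(k+1)\le(1-1/\Delta)\delta_k .$$

So at most $G(n,\Delta)$ of the $\delta_k$ are positive, and $\delta_k=0$ implies $l(k+1)=v$. Hence

$$I_1(n,\Delta)\le G(n,\Delta)+1,\tag{7}$$

and Theorem 1 gives the upper bound.

For the lower bound apply Lemma 3 with $D=\Delta$ and with $n-1$ in place of $n$. Put $H=n_0/2$. Let $\Gamma>0$ be the maximum of $\varphi$ over the 0-1 points with $H$ ones, and let $\beta=1+\Gamma+\sum_j|\varphi_j|$, where the $\varphi_j$ are the coefficients of $\varphi$.

Take $n_0$ items with costs $\beta-\varphi_j$, one item with cost $\Gamma$, and $n-n_0-1$ items with cost $2\beta$. The constraint is

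$$\Delta\sum_{j=1}^nx_j\ge\Delta H+1 .$$

An optimal solution consists of the $H+1$ cheapest items. These are the item of cost $\Gamma$ and $H$ items of the first kind, so $v=\Gamma+(H\beta-\Gamma)=H\beta$. This solution has surplus $\Delta-1$.

The point $z^k$, completed with zeros, costs $v-\varphi(z^k)$ and has surplus $-1$. Giving it weight $1-1/\Delta$, and the optimal solution weight $1/\Delta$, satisfies the constraint. By Lemma 5, more than $q$ iterations are needed. //

### 2.3.2. Problems With Several Constraints

**THEOREM 3:** Fix $m$. For all integers $\Delta\ge2$ and all $n$ such that $n/\ln\Delta$ exceeds a constant depending on $m$,

$$I_m(n,\Delta)=\Theta\big((n\Delta)^m\ln(n/\ln\Delta)\big),$$

with constants depending only on $m$. The lower bound is attained by problems with $A\ge0$, $c\ge0$ and $\sigma=v$. In particular they satisfy (H).

For the upper bound we compare BISA with its run on one surrogate constraint.

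**LEMMA 6:** If some $x\in X$ has $cx<\sigma$, then the maximum defining $\sigma$ is attained at an integer vector $\lambda\ge0$ with entries at most $(m-1)!\,(n\Delta)^{m-1}$.

**PROOF:** The polyhedron

$$Q=\mathrm{Co}[Ax:\ x\in X,\ cx<\sigma]-\mathbb R^m_+$$

is pointed and full-dimensional. By (3) it does not contain $b$. So $b$ violates a facet inequality of $Q$, whose outer normal $\lambda$ is nonnegative.

The direction space of this facet has a basis of $m-1$ vectors, each a unit vector or a difference $Ax-Ax'$ with $x,x'\in X$. Their entries are integers of absolute value at most $n\Delta$. By Cramer's rule we may scale $\lambda$ so that its entries are, up to sign, the minors of order $m-1$ of these vectors. This gives the size bound.

Every $x\in X$ with $cx<\sigma$ has $\lambda Ax<\lambda b$, so $\lambda$ attains $\sigma$. //

**PROOF OF THEOREM 3:** Put $t=n/\ln\Delta$. We shall use twice that

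$$\Delta\le D\le m!\,(n\Delta)^m\quad\Longrightarrow\quad\ln(n/\ln D)=(1+o(1))\ln t\quad\text{as }t\to\infty.\tag{8}$$

Indeed, $n/\ln D$ is at most $t$, and it is at least a constant times $\min(t,\,n/\ln n)$. Moreover $n/\ln n\ge t^{1-o(1)}$ because $n\ge t\ln2$.

*Upper bound.* If no point costs less than $\sigma$, one iteration suffices. Otherwise take $\lambda$ from Lemma 6. The problem with the single constraint $\lambda Ax\ge\lambda b$ has optimal value $\sigma$. Its constraint has integer data, with coefficients at most $D=m!\,n^{m-1}\Delta^m$ in absolute value.

Let $F'$ and $l'(k)$ be the map and the sequence of this problem. By (2), $F[l]\ge F'[l]$ for $l\le\sigma$. Since $F$ is nondecreasing, induction gives $l(k)\ge l'(k)$. By (7), $l(k)\ge\sigma$ after at most $G(n,D)+1$ iterations. Theorem 1 and (8) show that this is $O(Dn\ln t)$.

*Lower bound.* Put $L=\lfloor n/(4m)\rfloor$ and

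$$\alpha_0=1,\qquad\alpha_i=(\Delta-1)(L\Delta-1)^{i-1}\quad(1\le i\le m),\qquad D=\alpha_0+\dots+\alpha_m .$$

This $D$ lies in the range of (8), and $D=\Theta(n^{m-1}\Delta^m)$.

Apply Lemma 3 with this $D$ and with $\lfloor n/2\rfloor$ in place of $n$. Complement the variables that have a positive coefficient in $\varphi$. We obtain a $D$-sequence

$$\delta_k=\Gamma-\gamma w^k\qquad(1\le k\le q),$$

where $\Gamma>0$, $\gamma\ge0$, the $w^k$ are 0-1 points, and $q=\Omega(Dn\ln t)$.

The problem has the variables $w$, which have costs $\gamma$ and occur in no constraint, and $m$ further blocks of variables. Block $i$ consists of $s_i$ and $u_{i1},\dots,u_{iL_i}$, where $L_1=1$ and $L_i=L$ for $i\ge2$. Its constraint is

$$s_i+\Delta\sum_{j=1}^{L_i}u_{ij}\ge1 .$$

The cost of $s_i$ is $p_i$, and the cost of each $u_{ij}$ is $C_i=p_i+\dots+p_m$, where

$$p_m=\Gamma,\qquad p_i=\Gamma+LC_{i+1}\quad(i<m).$$

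For large $n$ the blocks use at most $n/2$ variables. Any variables left over get zero costs and zero columns.

We check that $\sigma=v=C_1$. Call a block *standard* if its variable $s_i$ is 1 and its other variables are 0. The point with all blocks standard and $w=0$ is feasible and costs $C_1$.

A point of cost less than $C_1$ has a first nonstandard block $i$. Blocks $i,\dots,m$ then cost less than $C_i$ in total, so all $u_{ij}$ in block $i$ vanish, and hence $s_i=0$. The point violates constraint $i$ and satisfies the earlier constraints with equality. A convex combination of such points therefore violates the constraint with the least index $i$ that occurs. By (3), $\sigma\ge C_1\ge v$, as required.

Now fix $k$ and consider the following points, in which all variables not mentioned are zero.

- The point $x^0$ has $u_{11}=1$. It costs $v$. Its surplus is $\Delta-1$ in constraint 1 and $-1$ in the others.
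- For $1\le i\le m$, the point $x^i$ has $w=w^k$ and $s_j=1$ for all $j\ne i$. If $i<m$, it also has $u_{i+1,j}=1$ for all $j$. By the definition of $p_i$ it costs $v-\Gamma+\gamma w^k=v-\delta_k$. Its surplus is $-1$ in constraint $i$, $L\Delta$ in constraint $i+1$ if $i<m$, and 0 elsewhere.

Give $x^i$ the weight $\alpha_i/D$, for $0\le i\le m$. The surplus of this combination, multiplied by $D$, is $(\Delta-1)\alpha_0-\alpha_1=0$ in constraint 1. In constraint $i+1$, for $1\le i<m$, it is

$$L\Delta\,\alpha_i-\alpha_{i+1}-\alpha_0=\alpha_i-1\ge0 .$$

By Lemma 5, more than $q=\Omega\big((n\Delta)^m\ln t\big)$ iterations are needed. //

### 2.3.3. Problems With A Surrogate Gap

When $\sigma<v$, a much simpler construction makes the rest of the sequence exponentially long.

**THEOREM 4:** Take any problem (1) with $c\ge0$, with $cx$ one-to-one on $X$, and with $\sigma<v$. For every $r\ge1$ one can add $r$ variables, with positive costs and zero columns, so that (H) holds and BISA needs more than $2^{r-1}(v-\sigma)/v$ iterations to reach $v$.

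In particular, for $m=\Delta=2$ and $n\ge3$, there are problems satisfying (H) that need more than $2^{n-4}$ iterations.

**PROOF:** Give the new variables the costs $\eta,2\eta,\dots,2^{r-1}\eta$, where $2^{-r}v\le\eta\le2^{1-r}v$. The optimal value is unchanged. For all but finitely many $\eta$ the objective remains one-to-one, and then (H) holds.

By (3), some solution of $Ax\ge b$ is a convex combination of original points with costs in $[0,\sigma]$. Let $\sigma\le l\le v-\eta$. The new variables can raise the cost of each of these points into $[l,l+\eta)$ without changing $Ax$. Hence $F[l]<l+\eta$.

Since $F$ is nondecreasing, induction gives $l(k)<\sigma+k\eta\le v$ for all $k\le(v-\sigma)/\eta$. This proves the first statement.

For the second, start from $\min\{x_1+2x_2:\ 2x_1+x_2=1\}$, with the equation written as two inequalities. Here $v=2$ and $\sigma=1$. Take $r=n-2$. //

## 2.4. GEOMETRIC INTERPRETATIONS

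For one constraint, draw each $x\in X$ at $(ax-b,\ cx)$. An iteration erases the points below height $l(k)$ and finds the lowest point of the remaining convex hull in the right half-plane.

In the example of Theorem 2 the optimum lies at $(\Delta-1,v)$, and a ladder of points lies on the vertical line at $-1$. The chord from the lowest surviving rung to the optimum crosses the vertical axis after the fraction $1/\Delta$ of its rise. The length of the sequence is thus decided by how many suitably spaced rungs $n$ costs can produce.

Powers of two give an evenly spaced ladder. For instance, the problem

$$\min\{8y+4x_1+2x_2+x_3:\ 2y\ge1\}$$

yields the bounds $4,\ 6,\ 7,\ 7.5,\ 8$. Its analogue with $n$ variables takes $n+1$ iterations. Lemma 3 does better by using the same variables to build many ladders, each on a far smaller scale than the one before. For $\Delta=2$ this raises the count to about $\frac12n\log_2n$, although $ax$ takes at most $2n+1$ values.

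With $m$ constraints the chord becomes a simplex. Before $\sigma$ is reached, (3) forces some weight onto points of cost at least $\sigma$, and integrality keeps this weight from being arbitrarily small. The example of Theorem 3 shows that each further constraint can divide it by a factor of order $n\Delta$. Between $\sigma$ and $v$ the whole simplex may lie just above the current bound, which is what happens in Theorem 4.

## 2.5. CONCLUSIONS

For a fixed number of constraints with polynomially bounded integer data, BISA reaches the surrogate bound in polynomially many iterations, whatever the costs. Theorems 2 and 3 give the best possible estimates of this kind, and Theorem 4 shows that they stop at the surrogate bound.

The lower bounds concern this algorithm only. The slow examples are easy optimization problems, and $\sigma$ can be computed in other ways, see Boros [12]. They do assume exact multipliers and exact knapsack solutions, so better routines for evaluating (2) cannot remove them.

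Two questions remain open here: the leading constant for $m\ge2$, and the transition to $2^n$ when $\ln\Delta$ is comparable with $n$.

## 2.6. REFERENCES

[1] Bárcia, P. 'Bound improving sequences: a tool for discrete programming', Working Paper 18, Faculdade de Economia, Universidade Nova de Lisboa, 1984.

[2] Bárcia, P., Holm, S. 'A revised bound improvement sequence algorithm', European Journal of Operational Research, Vol 36, 1988.

[3] Bárcia, P., Paixão, J. 'Combining surrogate duality with improving sequences for integer programming', Working Paper, Faculdade de Economia, Universidade Nova de Lisboa.

[4] Li, D., Wang, J., Sun, X.L. 'Computing exact solution to nonlinear integer programming: convergent Lagrangian and objective level cut method', Journal of Global Optimization, Vol 39, 2007.

[5] Greenberg, H.J., Pierskalla, W.P. 'Surrogate mathematical programming', Operations Research, Vol 18, 1970.

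[6] Radzik, T. 'Fractional combinatorial optimization', in Handbook of Combinatorial Optimization, Kluwer, 1998.

[7] Goemans, M.X., Gupta, S., Jaillet, P. 'Discrete Newton's algorithm for parametric submodular function minimization', Proceedings of IPCO, 2017.

[8] Erdős, P. 'Problems and results in additive number theory', Colloque sur la Théorie des Nombres, Bruxelles, 1955.

[9] Lindström, B. 'On Möbius functions and a problem in combinatorial number theory', Canadian Mathematical Bulletin, Vol 14, 1971.

[10] Håstad, J. 'On the size of weights for threshold gates', SIAM Journal on Discrete Mathematics, Vol 7, 1994.

[11] Alon, N., Vũ, V.H. 'Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs', Journal of Combinatorial Theory A, Vol 79, 1997.

[12] Boros, E. 'On the complexity of the surrogate dual of 0-1 programming', Zeitschrift für Operations Research, Vol 30, 1986.

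# 3. APPENDIX (Table)

Table 1. WORST-CASE NUMBER OF ITERATIONS (integer $A$ and $b$, real costs, $n\to\infty$)

| $m$ | $\Delta$ | value reached | iterations |
|---|---|---|---|
| 1 | $2$ | $v$ | $\sim\frac12\,n\log_2n$ |
| 1 | $\Delta\to\infty$, $\Delta\le n^{O(1)}$ | $v$ | $\sim\frac12\,\Delta n\ln n$ |
| 1 | $\ln\Delta\sim n^\alpha$, $0<\alpha<1$ | $v$ | $\sim\frac{1-\alpha}2\,\Delta n\ln n$ |
| 1 | $\ln\Delta\sim n/\ln n$ | $v$ | $\sim\frac12\,\Delta n\ln\ln n$ |
| fixed | $2\le\Delta\le2^{o(n)}$ | $\sigma$ | $\Theta\big((n\Delta)^m\ln(n/\ln\Delta)\big)$ |
| 2 | $2$ | $v$, under (H) | between $2^{n-4}$ and $2^n$ |
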